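\documentclass[onecolumn,a4paper,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Sa}{\mathcal{S}_a}
\newcommand{\Sbb}{\mathcal{S}_b}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pos}{\mathbf{P}}

\begin{document}

\title{A Short Proof of the Negative Correlation between Parity-checks
Sharing a Bit, for Sparse Random Regular Codes and Errors of Fixed Low Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Failure rate estimates for bit-flipping decoders commonly treat the
parity-checks involving a given bit as independent. In support of this practice,
Annechini, Barenghi and Pelosi gave a theorem stating that two such checks have
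negative covariance. Their argument uses a model for the overlap of two rows,
and an approximation intended for row and error weights much smaller than the
code length. In this work, we give a short proof with no approximation.
Consider $(v,w)$-regular codes of length $n$, with $v,w\geq 2$, and a uniform
error of weight $t$ having a prescribed value in the shared position and at
least one asserted bit elsewhere. We show that the covariance, taken over both
the rows and the error, is negative whenever $4t+6w\leq n$. In the original
overlap model, the proof consists of one identity, a short induction, and
Chebyshev's observation that oppositely ordered functions are negatively
correlated. One further paragraph gives the same result for uniformly drawn
regular matrices. An example shows that some restriction on the parameters is
necessary.
\end{abstract}

\begin{IEEEkeywords}
Regular codes, LDPC, MDPC, Bit-flipping decoding, Negative correlation,
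Code-based cryptography
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{parse} parity-check matrices with constant column weight $v$
and constant row weight $w$ define the Low Density Parity Check (LDPC) codes of
Gallager~\cite{Gal}, and the Moderate Density Parity Check (MDPC) codes adopted
in cryptography~\cite{MTSB}. Both can be decoded by bit flipping: the decoder
counts how many of the $v$ checks involving each bit are unsatisfied, flips the
bits with a large count, and repeats.

This procedure occasionally fails. In cryptosystems such as BIKE~\cite{BIKE} and
LEDAcrypt~\cite{LEDA}, failures expose the private key to attacks of the kind
found by Guo, Johansson and Stankovski~\cite{GJS}. The Decoding Failure Rate
(DFR) must therefore be far too small to be observed, and designers rely on
probabilistic models to predict it.

A usual ingredient of these models is the assumption that the $v$ checks
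involving a bit have independent outcomes. Tillich~\cite{Til} bounded the DFR of
two iterations under independence assumptions of this type, which are supported
by the experiments of Chaulet~\cite{Cha}. Annechini, Barenghi and
Pelosi~\cite{ABP} built a finer two-iteration model, and with Perriello treated
three iterations on quasi-cyclic codes~\cite{ABPP}. Mesnard, Tillich and
Vasseur~\cite{MTV} studied the syndrome weight in the quasi-cyclic case.

The work~\cite{ABP} also examines the independence assumption itself. Its
Theorem~2 states that two checks sharing a correct bit have negative covariance;
the hypotheses, inherited from its Lemma~2, are that the length $n$ is at least
$100$ and that $w$ and the error weight $t$ satisfy $t,w\ll n$. The proof
compares two rows of a regular matrix with two independent rows. It models the
overlap of the former by Fisher's noncentral hypergeometric distribution,
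establishes a stochastic dominance between the two overlaps, and computes the
probability that one check is unsatisfied given that the other is. This
probability is then approximated twice, first through a binomial distribution
and then through an exponential. Its monotonicity in the overlap is read from
the approximation, without a bound on the error.

\smallskip
\noindent\textbf{Contribution.}
We give a short proof of \cite[Theorem~2]{ABP} under the explicit condition
$4t+6w\leq n$, which holds in particular when $t,w\leq n/10$. The shared bit may
be correct or incorrect, as long as $v,w\geq2$ and some other bit is incorrect.
We write the covariance of the two checks as the covariance of two functions of
a single random variable, one decreasing and the other increasing. This removes
the stochastic dominance lemma and the computation of conditional probabilities,
while an induction of a few lines replaces both approximations. The proof covers
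the overlap model of~\cite{ABP} and, with one added counting argument, the
uniform distribution on regular matrices which that model is meant to describe.

We take from~\cite{ABP} the plan of comparing with independent rows through a
monotone likelihood ratio, and the use of the symmetric difference of the rows.
The tools are classical, and we prove each in the form needed.
Lemma~\ref{lem:bias} is a coarse version of the estimates on ratios of
consecutive Krawtchouk values in~\cite{MRRW,KL}; such estimates were applied to
the bias of a single check in the appendix of~\cite{Til}. The count in
Lemma~\ref{lem:ratio} is the known argument that balancing two column sums
cannot reduce the number of binary matrices with given margins, see
Berger~\cite{Ber}. The last step is Chebyshev's sum
inequality~\cite[Sec.~2.17]{HLP}.

The theorem we treat is the only one in~\cite{ABP} with a substantial proof.
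The other, its Theorem~1, reads
$\mathrm{DFR}=1-\sum_y\Pr(\mathcal{E}_{(2)}=0\mid\mathcal{W}_t=y)
\Pr(\mathcal{W}_t=y)$, where $\mathcal{E}_{(2)}$ counts the errors left after
two iterations and $\mathcal{W}_t$ is the initial syndrome weight. It holds
because decoding succeeds exactly when $\mathcal{E}_{(2)}=0$, and the events
$\mathcal{W}_t=y$ partition the sample space. The values that~\cite{ABP}
substitutes into this identity are model estimates, which we do not revisit.

\section{Preliminaries}
\noindent\textbf{Notation.}
We write vectors and matrices in typewriter font, sets in boldface, and
real-valued random variables in calligraphic font. The symbol $\triangle$ stands
for the symmetric difference of sets.

\smallskip
Throughout, $v,w\geq2$, $nv=rw$ and $n\geq2w$, so that $r\geq2v\geq v+2$. A
binary $r\times n$ matrix $\mathtt{H}=[h_{i,\ell}]$ is \emph{$(v,w)$-regular} if
its columns have weight $v$ and its rows have weight $w$. No condition is placed
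on its rank. Such matrices exist: put the ones of column $\ell$ in rows
$\ell v,\ldots,\ell v+v-1$ modulo $r$.

Fix a position $j$ and a value $e_j\in\{0,1\}$. The error $\mathtt{e}$ is uniform
among the binary vectors of length $n$ and weight $t$ taking that value in
position $j$. Let
\[
\Pos=\{0,\ldots,n-1\}\setminus\{j\},\qquad N=n-1,\qquad d=w-1,\qquad \tau=t-e_j,
\]
so that the errors in $\Pos$ form a uniform $\tau$-subset of it. For
$\X\subseteq\Pos$, put $\chi(\X)=\prod_{\ell\in\X}(-1)^{e_\ell}$. By symmetry,
the mean of $\chi(\X)$ depends only on $x=|\X|$. We call it the \emph{bias}
$\beta(x)$; in particular, $\beta(0)=1$.

Consider two distinct rows $a,b$ with supports $\A\cup\{j\}$ and $\B\cup\{j\}$,
where $\A,\B$ are $d$-subsets of $\Pos$. Their \emph{overlap} is $|\A\cap\B|$.
Their \emph{outcomes} $\Sa,\Sbb\in\{0,1\}$ are the corresponding syndrome bits:
\[
1-2\Sa=(-1)^{e_j}\chi(\A),\qquad 1-2\Sbb=(-1)^{e_j}\chi(\B).
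\]
The pair $(\A,\B)$ is independent of $\mathtt{e}$, and has one of two
distributions.
\begin{itemize}
\item \emph{Fisher model.} The probability of a pair with overlap $m$ is
proportional to $\rho^m$, where
\[
\rho=\frac{v-1}{v}\cdot\frac{r-1-v}{r-v}.
\]
The overlap thus equals $m$ with probability proportional to
$\binom{w-1}{m}\binom{n-w}{w-1-m}\rho^m$, which is the distribution adopted
in~\cite{ABP}.
\item \emph{Uniform ensemble.} The two rows belong to a matrix $\mathtt{H}$
drawn uniformly among the $(v,w)$-regular ones with $h_{a,j}=h_{b,j}=1$.
\end{itemize}
Both distributions are invariant under permutations of $\Pos$, so all pairs with
the same overlap $m\in\{0,\ldots,d\}$ have the same probability. We write this
probability as $\lambda(m)/\binom{N}{d}^2$. In other words, $\lambda$ is the
likelihood ratio with respect to a pair of independent uniform $d$-subsets.

\section{On the Correlation between Parity-checks}

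\begin{theorem}\label{thm:main}
Let $v,w\geq2$ and $nv=rw$, and let the error be uniform of weight $t$ with a
prescribed value $e_j$ in the shared position. If $t>e_j$ and $4t+6w\leq n$, then
\[
\Cov(\Sa,\Sbb)<0,
\]
both in the Fisher model and in the uniform ensemble.
\end{theorem}

We first rewrite the covariance, and then obtain its sign from two lemmas.
Put $g(m)=\beta(2d-2m)$. Since $\chi(\A)\chi(\B)=\chi(\A\triangle\B)$ and
$|\A\triangle\B|=2d-2|\A\cap\B|$, averaging over the error gives
\begin{equation}\label{eq:first}
4\,\Cov(\Sa,\Sbb)=\E\big[g(|\A\cap\B|)\big]-\beta(d)^2
\end{equation}
for any random pair of $d$-subsets independent of $\mathtt{e}$.

Apply~\eqref{eq:first} to two independent uniform $d$-subsets, and call their
overlap $\M$. Given $\mathtt{e}$, their outcomes are independent, with a
distribution that depends only on the constants $\tau$ and $e_j$. They are
therefore independent unconditionally, and $\E[g(\M)]=\beta(d)^2$.
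For the pair in the theorem, the expectation in~\eqref{eq:first} is
$\E[\lambda(\M)g(\M)]$, while $\E[\lambda(\M)]=1$. Hence
\begin{equation}\label{eq:key}
4\,\Cov(\Sa,\Sbb)=\Cov\big(\lambda(\M),\,g(\M)\big).
\end{equation}
It remains to see that $g$ increases and $\lambda$ decreases.

\begin{lemma}\label{lem:bias}
If $\tau\geq1$, then $0<\beta(x)/2\leq\beta(x+1)<\beta(x)$ for every integer
$x\geq0$ with $4\tau+3x\leq N$.
\end{lemma}
\begin{proof}
For an $x$-subset $\X$ we have
$\sum_{\ell\in\Pos}\chi(\X\triangle\{\ell\})=(N-2\tau)\chi(\X)$. Taking means,
\begin{equation}\label{eq:rec}
x\,\beta(x-1)+(N-x)\,\beta(x+1)=(N-2\tau)\,\beta(x),
\end{equation}
where the first term is read as zero if $x=0$. We proceed by induction on $x$.
We have $\beta(x)>0$ and $x\beta(x)\leq x\beta(x-1)\leq2x\beta(x)$, trivially if
$x=0$ and by the claim for $x-1$ otherwise. Then~\eqref{eq:rec} yields
\[
\frac12\;\leq\;\frac{N-2\tau-2x}{N-x}\;\leq\;\frac{\beta(x+1)}{\beta(x)}
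\;\leq\;\frac{N-2\tau-x}{N-x}\;<\;1,
\]
where the two outer inequalities follow from $4\tau+3x\leq N$ and $\tau\geq1$.
\end{proof}

\begin{lemma}\label{lem:ratio}
In both distributions, $\lambda(m)\leq(1-1/v)\,\lambda(m-1)$ for $1\leq m\leq d$.
\end{lemma}
\begin{proof}
In the Fisher model, $\lambda(m)/\lambda(m-1)=\rho\leq1-1/v$. This is all that
the theorem of~\cite{ABP} requires.

In the uniform ensemble, take a pair $(\A,\B)$ with overlap $m$. Choose
$p\in\A\cap\B$ and $q\in\Pos\setminus(\A\cup\B)$, and replace $p$ with $q$ in
$\B$ to get a pair $(\A,\B')$ with overlap $m-1$. We compare the numbers of ways
to fill the other $r-2$ rows. In those rows, columns $p,q$ need $v-2$ and $v$
ones for the first pair, and $v-1$ ones each for the second. Every other column
needs the same number for both pairs; fix any filling of these other columns
with the required weights. Unless each row now lacks zero, one or two ones,
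neither pair has a completion. Otherwise, as $2v-2$ ones are missing overall,
there are $2u$ rows lacking one and $v-1-u$ rows lacking two, for some
$0\leq u\leq v-1$. A completion is a choice of which of the $2u$ rows get their
one in column $p$. The second pair thus has $\binom{2u}{u}$ completions, and the
first has
\[
\binom{2u}{u-1}=\frac{u}{u+1}\binom{2u}{u}\leq\Big(1-\frac1v\Big)\binom{2u}{u}.
\]
Summing over the fillings proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses give $\tau\geq1$ and $4\tau+6d\leq N$, so $g$ is strictly
increasing on $\{0,\ldots,d\}$ by Lemma~\ref{lem:bias}. By
Lemma~\ref{lem:ratio}, $\lambda$ is non-increasing, and $\lambda(1)<\lambda(0)$
because $\lambda$ is not identically zero. If $\M'$ is an independent copy of
$\M$, then~\eqref{eq:key} reads
\[
8\,\Cov(\Sa,\Sbb)=
\E\Big[\big(\lambda(\M)-\lambda(\M')\big)\big(g(\M)-g(\M')\big)\Big].
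\]
The product is never positive. It is negative when $\M=0$ and $\M'=1$, an event
of positive probability.
\end{proof}

\section{Range of Validity and Numerical Examples}
The condition $t>e_j$ only excludes the case of constant outcomes.
Table~\ref{tab:par} shows that the condition $4t+6w\leq n$ is met by all the
parameter sets simulated or tabulated in~\cite{ABP}.

\begin{table}[!ht]
\centering
\caption{The hypothesis of Theorem~\ref{thm:main} on the parameters
of~\cite{ABP}\label{tab:par}}
\begin{tabular}{lrrrr}
\toprule
Parameter sets & $n\geq$ & $w\leq$ & $t\leq$ & $4t+6w\leq$\\
\midrule
LDPC simulations         & $800$   & $34$  & $39$  & $360$\\
Simulations with $v=45$  & $9602$  & $90$  & $80$  & $860$\\
LEDAcrypt, all categories & $46742$ & $652$ & $261$ & $4956$\\
\bottomrule
\end{tabular}
\end{table}

We have not optimized the constants, but the condition cannot simply be dropped.
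Take $n=9$, $r=6$, $v=2$, $w=3$, $t=4$ and $e_j=0$. For $m=0,1,2$, the
probabilities $\Pr(\M=m)$ are $\frac{15}{28},\frac{12}{28},\frac{1}{28}$, and
by~\eqref{eq:rec} the values $g(m)$ are $\frac{3}{35},-\frac17,1$.
Identity~\eqref{eq:key} becomes
\[
\Cov(\Sa,\Sbb)=\frac{3}{343}\big(\lambda(0)-2\lambda(1)+\lambda(2)\big).
\]
Lemma~\ref{lem:ratio} gives $\lambda(0)\geq2\lambda(1)$. Moreover,
$\lambda(2)>0$: in the Fisher model because $\rho=3/8$, and in the uniform
ensemble because the block diagonal matrix with three $2\times3$ all-one blocks
is regular. The covariance is thus positive for both distributions.

\section{Concluding Remarks}
Under the hypotheses of Theorem~\ref{thm:main}, two facts make the checks
negatively correlated: regularity favours rows with a small overlap, and rows
with a smaller overlap disagree more often. As observed in~\cite{ABP}, negative
covariances give the count of unsatisfied checks of a bit a smaller variance
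than the binomial model does. A comparison of variances does not by itself order
tail probabilities, so we do not claim that the resulting DFR estimates are
upper bounds. The theorem also involves an average over the rows, and makes no
assertion about a fixed matrix or about quasi-cyclic ensembles.

\end{document}
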